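# Caching Under the Partial-feedback Regime: A Correction and a Short Regret Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu and Zhang state a worst-case $O(\sqrt T)$ regret bound for a cache that sees only its own hits. Their policy is Follow-the-Perturbed-Leader (FTPL) with Geometric Resampling (GR). We show that the theorem is false for the policy as printed, which has linear regret on a two-phase request sequence. Replacing the request vector $\boldsymbol x$ by $\boldsymbol x-\boldsymbol 1$ in the score update repairs it. For the repaired policy we prove the bound $3N\sqrt T+NT/(eM)$, where $N$ is the library size and $M$ is the resampling cap. This implies the claimed inequality for all parameter values, with the same feedback, perturbations and learning rate. The proof has one lemma, which counts small decrements of the scores and sums a geometric series.**

***Index Terms*—Online caching, Partial feedback, Follow-the-Perturbed-Leader, Geometric Resampling**

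## I. Introduction

A cache holds $C$ files from a library of $N$ and must choose them before the next request arrives. When requests follow no known model, a policy is judged by its regret: the number of hits it loses over $T$ slots against the best fixed set of files. FTPL achieves $O(\sqrt T)$ regret if the cache sees every request [3].

In some systems a request reaches the cache only when the file is stored there. Bura et al. [5] studied this regime for i.i.d. requests. For arbitrary requests, Liu and Zhang [9] combine exponentially perturbed FTPL with GR. Their main theorem [9, Theorem 1] asserts that

$$\mathrm{Regret}(T)\le \sqrt T\,\bigl(C+4CN+C\log (N/C)\bigr)+\frac{NT}{eM}. \tag{1}$$

The closest earlier work is by Neu and Bartók [11], who introduced GR. They proved the fixed-learning-rate counterpart of (1) for combinatorial semi-bandits with *losses*; see [10] for varying rates. Their argument, which [9] follows, has five parts:

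1. a be-the-leader inequality for a virtual policy that looks one slot ahead;
2. a bound on the sum of the largest exponential perturbations;
3. a comparison of the real and virtual distributions over configurations;
4. a second-moment bound with cross terms;
5. a separate calculation of the bias caused by the cap.

Abernethy, Lee and Tewari [1] gave a short analysis of the case $C=1$ with a fixed rate. They bound the Bregman divergence of a smoothed maximum through its Hessian, and quote the cost of GR from Neu and Bartók. Recent works [6], [12] treat general $C$ with heavy-tailed perturbations. They obtain sharper guarantees for those different policies by considerably longer arguments.

All of these bandit analyses concern estimated losses, whereas the policy of [9] accumulates estimated hits. The distinction is familiar: Exp3 with gain estimates uses forced exploration [2], and its loss version needs none [4, Section 3.1]. This leads to our question: *for which policy does (1) hold, and how little is needed to prove it?*

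### A. Contributions

- We show that (1) cannot be proved for the policy printed in [9]. For all $1\le C<N$ and every cap, that policy has linear worst-case regret (Theorem 2).
- We prove a bound stronger than (1) after a one-line correction of the update (Theorem 1). The corrected policy is that of [11], applied to the losses $\boldsymbol 1-\boldsymbol x(t)$ with the learning rate of [9]. Our contribution is its analysis.
- We replace the five parts above by one counting lemma and a telescoping sum. The proof uses no virtual policy, no expected order statistics, no cross terms, no derivatives of the potential and no external result.

Several ingredients are borrowed. The smoothed potential, and the device of conditioning on the other perturbed scores, appear in [1]. The shift inequality for exponential tails goes back to Kalai and Vempala [8], and the estimate $p(1-p)^M\le 1/(eM)$ is used as in [11]. The step we have not seen elsewhere is to charge the potential once per GR sample. It handles all $C$ cached files at once and yields both error terms from a single series.

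## II. System Model

We use the model of [9]. Fix integers $1\le C<N$. The request in slot $t$ is a one-hot vector $\boldsymbol x(t)\in\{0,1\}^N$. The request sequence is arbitrary and fixed in advance. Random sequences independent of the policy's randomness are covered by conditioning.

Before each request, the policy selects a configuration $\boldsymbol y(t)$ from
$$\mathcal Y=\{\boldsymbol y\in\{0,1\}^N:\|\boldsymbol y\|_1\le C\}.$$
It then observes only $\boldsymbol x(t)\circ\boldsymbol y(t)$, where $\circ$ is the coordinatewise product. Its regret is

$$\mathrm{Regret}(T)=\max_{\boldsymbol S\in\mathcal Y}\ \mathrm E\sum_{t=1}^T\langle \boldsymbol S-\boldsymbol y(t),\boldsymbol x(t)\rangle. \tag{2}$$

Since $\boldsymbol x(t)\ge \boldsymbol 0$, the maximum is attained by some $\boldsymbol S$ with exactly $C$ ones. We write $\boldsymbol\ell(t)=\boldsymbol 1-\boldsymbol x(t)$.

## III. Overview of the caching policy

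### A. Preliminary: FTPL and Geometric Resampling

The policy keeps a score vector $\boldsymbol X(t)$, with $\boldsymbol X(1)=\boldsymbol 0$. Let $\eta_t=\sqrt t$. A *draw* in slot $t$ selects the $C$ largest coordinates of $\boldsymbol X(t)+\eta_t\boldsymbol\gamma$, where $\boldsymbol\gamma$ is a fresh vector of independent $\mathrm{Exp}(1)$ variables. Ties have probability zero. The configuration $\boldsymbol y(t)$ is one such draw, and we denote its perturbation by $\boldsymbol\gamma(t)$. Let $p_i(t)$ be the probability, given the past, that a draw contains file $i$.

GR makes up to $M$ further independent draws, where $M\ge1$ is an integer. For a cached file $i$, let $K_i(t)$ be the index of the first of these draws that contains $i$, or $M$ if none does. For an uncached file, let $K_i(t)=0$.

For $1\le k\le M$, the event $K_i(t)\ge k$ says that file $i$ is cached and is absent from the next $k-1$ draws. Given the past, therefore,

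$$\Pr\{K_i(t)\ge k\}=p_i(t)\bigl(1-p_i(t)\bigr)^{k-1},\qquad 1\le k\le M. \tag{3}$$

Summing over $k$ gives $\mathrm E[K_i(t)]\le1$. We need nothing else about GR.

### B. The printed update and its correction

The update in [9] is

$$\boldsymbol X(t+1)=\boldsymbol X(t)+\boldsymbol K(t)\circ\boldsymbol x(t). \tag{4}$$

Under this rule a file keeps its score after it stops being requested, and its rivals cannot gain until they are cached. We use instead

$$\boldsymbol X(t+1)=\boldsymbol X(t)+\boldsymbol K(t)\circ(\boldsymbol x(t)-\boldsymbol 1)=\boldsymbol X(t)-\boldsymbol K(t)\circ\boldsymbol\ell(t). \tag{5}$$

Since $K_i(t)=0$ for uncached files, (5) uses only the available feedback.

**Algorithm 1** Corrected FTPL(E)+GR

Set $\boldsymbol X(1)=\boldsymbol 0$. In each slot $t=1,\dots,T$:

1. Cache the $C$ files with the largest values of $X_i(t)+\sqrt t\,\gamma_i(t)$.
2. Compute $\boldsymbol K(t)$ by GR with cap $M$.
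3. Observe $\boldsymbol x(t)\circ\boldsymbol y(t)$ and update the scores by (5).

Step 1 always fills the cache, as the policy of [9] does. To write it as an argmax over $\mathcal Y$, add $M$ to every score in every slot. This keeps the scores nonnegative and changes no ranking.

Our description of GR follows [9, Algorithm 1]. The waiting-list implementation in [9, Algorithm 2] has $\boldsymbol r\circ\boldsymbol y'$ where that description requires $\boldsymbol r\circ(\boldsymbol 1-\boldsymbol y')$. Theorem 2 below covers both readings.

## IV. Performance guarantees

**Theorem 1** *For all $1\le C<N$, all $M,T\ge1$ and every request sequence, Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le 3N\sqrt T+\frac{NT}{eM}. \tag{6}$$

*In particular, it satisfies* (1), *and $M=\lceil\sqrt T\rceil$ gives $\mathrm{Regret}(T)\le(3+1/e)N\sqrt T$.*

Inequality (1) follows from (6) because $3N\le4CN$. We prove (6) in Section V.

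**Running time.** GR can stop after $\max_iK_i(t)\le\sum_iK_i(t)$ draws. By (3), this is at most $N$ per slot in expectation, as in [9], [11].

**Necessity of a correction.** The final display in the proof of [9, Theorem 1] bounds $\mathrm E\sum_t\langle\boldsymbol y(t)-\boldsymbol S,\boldsymbol x(t)\rangle$, which is the negative of the quantity in (2). The next theorem shows that no other argument can close this gap. It is not used in the proof of Theorem 1.

**Theorem 2** *Fix $1\le C<N$. Run FTPL with update* (4) *and any weights such that $K_i(t)\ge1$ for cached files and $K_i(t)=0$ otherwise. Let $\beta=1/(N-C+1)$. For every integer $n\ge1$ there is a request sequence of length $T=(C+2)n$ on which*

$$\mathrm{Regret}(T)\ge n(1-2\delta_n),\qquad \delta_n=Ce^{-\beta^2n/2}+2n\,e^{-\beta n/(2\sqrt T)}. \tag{7}$$

*Thus $\mathrm{Regret}(T)\ge T/(C+2)-o(1)$ uniformly in $M$, and* (1) *fails for $M=\lceil\sqrt T\rceil$ and all large $n$.*

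**Proof** In the first phase, request each of the files $1,\dots,C$ exactly $n$ times. In the second phase, request file $C+1$ exactly $2n$ times. The fixed configuration $\{2,\dots,C+1\}$ has $(C+1)n$ hits.

Under (4), scores never decrease, and a file has score zero until its first hit. During the first phase, all files $j>C$ therefore have score zero. Suppose that file $i\le C$ is requested in slot $t$ and that $\gamma_i(t)>\max_{j>C}\gamma_j(t)$. Then $i$ outranks $N-C$ files, so it is cached and its score rises by at least one.

These events have probability $\beta$ and are independent across slots. By Hoeffding's inequality [7], a $\mathrm{Binomial}(n,\beta)$ variable is below $\beta n/2$ with probability at most $e^{-\beta^2n/2}$. Hence, except with probability $Ce^{-\beta^2n/2}$, all of the files $1,\dots,C$ end the first phase with score at least $\beta n/2$.

Suppose they do, and that the first hit of the second phase occurs in slot $t$. File $C+1$ then has score zero and displaces one of the files $1,\dots,C$. This requires $\gamma_{C+1}(t)\ge\beta n/(2\sqrt T)$. A union bound over the $2n$ slots shows that the overall probability of any hit in the second phase is at most $\delta_n$. The expected number of hits is thus at most $Cn+2n\delta_n$, which proves (7). Finally, $n\delta_n\to0$. ∎

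## V. Analysis

Let $F(\boldsymbol z)$ be the sum of the $C$ largest coordinates of $\boldsymbol z$. Let $\boldsymbol\gamma$ be a vector of independent $\mathrm{Exp}(1)$ variables, independent of everything the policy does. The following lemma shows that each update lowers $F$, on average, by almost the loss of that slot.

**Lemma 1** *For every $t\ge1$, Algorithm 1 satisfies*

$$\mathrm E\bigl[F(\boldsymbol X(t)+\eta_t\boldsymbol\gamma)-F(\boldsymbol X(t+1)+\eta_t\boldsymbol\gamma)\bigr]\ \ge\ \mathrm E\langle\boldsymbol y(t),\boldsymbol\ell(t)\rangle-\frac N{\eta_t}-\frac N{eM}.$$

**Proof** Condition on the slots before $t$ and drop the index $t$. Put $\boldsymbol z=\boldsymbol X+\eta\boldsymbol\gamma$, and let $\theta_i$ be the $C$-th largest of the numbers $z_j$ with $j\ne i$. By the definition of a draw, $\Pr\{z_i\ge\theta_i\}=p_i$.

For every real $u$ and every $s\ge0$, we have $\Pr\{\gamma_i\ge u+s\}\ge e^{-s}\Pr\{\gamma_i\ge u\}$. Since $\theta_i$ is independent of $\gamma_i$, it follows that for $k\ge1$,

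$$\Pr\{z_i-k\ge\theta_i\}\ge p_ie^{-k/\eta}\ge p_i(1-k/\eta). \tag{8}$$

Now pass from $\boldsymbol z$ to $\boldsymbol z-\boldsymbol K\circ\boldsymbol\ell$ one step at a time, in any order. Coordinate $i$ takes $K_i$ downward steps, each of size $\ell_i\in[0,1]$. No step increases $F$. If $z_i-k\ge\theta_i$, then coordinate $i$ is still among the $C$ largest after its $k$-th step, because the other coordinates have not risen. That step therefore lowers $F$ by exactly $\ell_i$. Counting such steps gives

$$F(\boldsymbol z)-F(\boldsymbol z-\boldsymbol K\circ\boldsymbol\ell)\ \ge\ \sum_{i=1}^N\ell_i\sum_{k=1}^M\mathbf I\{K_i\ge k\}\,\mathbf I\{z_i-k\ge\theta_i\}. \tag{9}$$

Under our conditioning, $\boldsymbol K$ and $\boldsymbol z$ are independent. By (3) and (8), with $p=p_i$, the inner sum in (9) has expectation at least

$$\sum_{k=1}^Mp^2(1-p)^{k-1}\Bigl(1-\frac k\eta\Bigr)\overset{(a)}{\ge}p-p(1-p)^M-\frac1\eta\overset{(b)}{\ge}p-\frac1{eM}-\frac1\eta.$$

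Here (a) uses the finite geometric sum and $\sum_{k\ge1}kp^2(1-p)^{k-1}\le1$, and (b) uses $p(1-p)^M\le pe^{-Mp}\le1/(eM)$. Multiply by $\ell_i\in[0,1]$ and sum over $i$. Since $\sum_ip_i\ell_i$ is the conditional mean of $\langle\boldsymbol y,\boldsymbol\ell\rangle$, averaging over the past proves the lemma. ∎

**Proof of Theorem 1** Let $\Phi_t=\mathrm E\,F(\boldsymbol X(t+1)+\eta_t\boldsymbol\gamma)$, with $\eta_0=0$, so that $\Phi_0=0$. Raising the scale from $\eta_{t-1}$ to $\eta_t$ increases $F$ by at most $(\eta_t-\eta_{t-1})\sum_i\gamma_i$, which has mean $N(\eta_t-\eta_{t-1})$. Lemma 1 therefore gives

$$\mathrm E\langle\boldsymbol y(t),\boldsymbol\ell(t)\rangle\le\Phi_{t-1}-\Phi_t+N(\eta_t-\eta_{t-1})+\frac N{\eta_t}+\frac N{eM}. \tag{10}$$

Let $\boldsymbol S\in\mathcal Y$ have exactly $C$ ones. Since $F(\boldsymbol z)\ge\langle\boldsymbol S,\boldsymbol z\rangle$, $\boldsymbol\gamma\ge\boldsymbol 0$ and $\mathrm E[K_i(t)]\le1$,

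$$-\Phi_T\le-\mathrm E\langle\boldsymbol S,\boldsymbol X(T+1)\rangle=\sum_{t=1}^T\mathrm E\langle\boldsymbol S,\boldsymbol K(t)\circ\boldsymbol\ell(t)\rangle\le\sum_{t=1}^T\langle\boldsymbol S,\boldsymbol\ell(t)\rangle. \tag{11}$$

Sum (10) over $t$, and apply (11) and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. This yields

$$\mathrm E\sum_{t=1}^T\langle\boldsymbol y(t)-\boldsymbol S,\boldsymbol\ell(t)\rangle\le3N\sqrt T+\frac{NT}{eM}.$$

Both $\boldsymbol y(t)$ and $\boldsymbol S$ have $C$ ones, so $\langle\boldsymbol y(t)-\boldsymbol S,\boldsymbol\ell(t)\rangle=\langle\boldsymbol S-\boldsymbol y(t),\boldsymbol x(t)\rangle$. This proves (6). ∎

**Remark 1** *The proof uses only $\boldsymbol x(t)\in[0,1]^N$. It therefore covers requests for several distinct files in one slot, and arbitrary losses in $[0,1]^N$. It also bounds* (2) *when $\boldsymbol x(t)$ depends on earlier slots: include $\boldsymbol x(t)$ in the conditioning in* (3) *and Lemma 1.*

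## VI. Numerical results

Table I evaluates the three bounds for $N=2$, $C=1$, $T=30000$ and $M=\lceil\sqrt T\rceil=174$. The sequence consists of $n=10^4$ requests for file 1 followed by $2\cdot10^4$ requests for file 2, so $\delta_n<0.011$. The entries come from the formulas, not from simulation.

TABLE I. REGRET BOUNDS ON THE TWO-PHASE SEQUENCE

| Update | Source of the bound | Regret |
|---|---|---|
| Printed, (4) | Claim (1) | at most 1806 (false) |
| Printed, (4) | Theorem 2 | at least 9780 |
| Corrected, (5) | Theorem 1 | at most 1167 |

## VII. Conclusion

The regret bound of [9] fails when FTPL+GR rewards cached files for hits, and it holds when the policy instead charges them for idle slots. For the corrected policy, counting these charges one GR sample at a time proves the bound with a single lemma and removes the factor $C$ from its leading term. Our counterexample is non-stationary, so it leaves open how the printed policy performs on i.i.d. requests.

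## Appendix

### A. Other learning rates

This refinement is not needed for Theorem 1. Let $\eta_t=\lambda\sqrt t$ with $\lambda>0$. Lemma 1 is unchanged.

For every real $u$, we have $F(\boldsymbol\gamma)\le Cu+\sum_i(\gamma_i-u)^+$. Taking $u=\log(N/C)$ gives $\mathrm EF(\boldsymbol\gamma)\le C\log(N/C)+C$. Since $F(\boldsymbol z+s\boldsymbol\gamma)\le F(\boldsymbol z)+sF(\boldsymbol\gamma)$ for $s\ge0$, this quantity can replace the coefficient $N$ of $\eta_t-\eta_{t-1}$ in (10). Keeping the term $\eta_T\mathrm E\langle\boldsymbol S,\boldsymbol\gamma\rangle=C\eta_T$, which was discarded in (11), we obtain

$$\mathrm{Regret}(T)\le\sqrt T\Bigl(\lambda C\log\frac NC+\frac{2N}\lambda\Bigr)+\frac{NT}{eM}.$$

For $\lambda=\sqrt{2N/(C\log(N/C))}$, the right-hand side equals $2\sqrt{2CNT\log(N/C)}+NT/(eM)$.
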